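\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Corollary]{corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Jcal}{\mathcal{J}}

\title{A Short Proof of the Generalization Bound for\\
Adaptive Discrete Communication Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic vector quantization (DVQ) passes each input through one of $N$ discrete
bottlenecks. Its generalization bound, due to Liu et al.\ (2022), has one term
for the capacities of the bottlenecks and one for the choice among them. We give
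a short, self-contained proof of this bound with the same constants and
confidence level. For $N\ge2$, the proof is one application of Markov's
inequality to a product of hyperbolic cosines. It needs no conditioning on the
selected bottleneck, no multinomial concentration theorem and no union bound. It
also shows that, for $N\ge2$, the capacity term can be deleted and the bound is
two-sided.
\end{abstract}

\section{Introduction}

Vector quantization restricts the messages inside a neural network to a finite
set \citep{oord2017}. \citet{liu2021} bounded the generalization gap of a model
with one such bottleneck. \citet{liu2022} introduced DVQ, in which the input
selects a bottleneck from a pool of $N$, and their main theorem extends the
bound to that setting.

The original proof follows the architecture. It splits the gap into a selection
error and $N$ conditional errors. The selection error is controlled by the
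Bretagnolle--Huber--Carol (BHC) inequality. Each conditional error is decomposed
again and controlled by Hoeffding's inequality. Three union bounds then assemble
the pieces. The conditioning also causes an error: an average over the examples
sent to one bottleneck is treated as an average over the whole sample
(Appendix~\ref{app:original}).

However, the gap does not have to be split. The theorem concerns losses
supported on at most $N$ output values, so it suffices to bound the sum of any
$N$ errors in the output frequencies. One random variable controls all these
sums at once, and its expectation is easy to bound.

This paper contributes the following:
\begin{itemize}
\item We prove Theorem~1 of \citet{liu2022} as stated. The only probabilistic
tools are Markov's inequality, Hoeffding's lemma (whose proof is included) and,
for $N=1$, a union bound.
\item We obtain from the same lines a two-sided bound that does not depend on
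the codebook sizes or on the numbers of factors.
\end{itemize}

\section{Method}

We recall the parts of the model of \citet{liu2022} that enter the theorem, in
their notation. Write $[K]=\{1,\dots,K\}$.

\subsection{Communication discretization}

A bottleneck with $G$ factors and a codebook of size $L$ cuts a vector
$h\in\Hcal\subset\RR^m$ into $G$ blocks of equal length and replaces each block
by its nearest codebook entry. Its output is one of at most $L^G$ vectors in
$\RR^m$, which we call \emph{codewords}.

\subsection{Dynamic bottlenecks}

DVQ has bottlenecks $q_1,\dots,q_N$, where $q_t$ has parameters $(G_t,L_t)$ and
codewords $Q^{(t)}_k$ for $k\in[L_t^{G_t}]$. An attention rule
$\hat t:\Hcal\to[N]$ picks one of them, and the output is
$q(h)=q_{\hat t(h)}(h)$. As in the original analysis, the codebooks and the rule
$\hat t$ are fixed before the sample is drawn. Let $\Zcal$ be the finite set of
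all codewords of all bottlenecks. Different indices may name the same codeword.

\section{Theoretical analysis}

This section states the bound, explains the idea of the proof and draws one
consequence. Put $k_{\max}=\max_t L_t^{G_t}$ and group the codewords by index:
\[
S_k=\{Q^{(t)}_k : t\in[N],\ k\le L_t^{G_t}\},\qquad k\in[k_{\max}].
\]
In the framework of \citet{liu2022} these sets are subsets of $\Hcal$. A
function $\phi:\RR^m\to\RR$ represents the downstream network together with its
loss, and $\phi^S_k(h)=\one\{h\in S_k\}\phi(h)$ is its restriction to $S_k$. For
a sample $h_1,\dots,h_n$, let $I_t=\{i\in[n]:\hat t(h_i)=t\}$. The main theorem
of \citet{liu2022} reads as follows.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Fix $N\ge1$ and $\delta>0$, and let $h_1,\dots,h_n$ be independent copies of a
random $h\in\Hcal$. With probability at least $1-\delta$, every
$\phi:\RR^m\to\RR_+$ and every $k\in[k_{\max}]$ satisfy
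\[
\EE_h[\phi^S_k(q(h))]\le\frac1n\sum_{i=1}^n\phi^S_k(q(h_i))
+\alpha(\Jcal_1+\Jcal_2),
\]
where $\alpha=\sup_{h\in\Hcal}\phi^S_k(h)$ and
\[
\Jcal_1=\sum_{t=1}^N\frac{|I_t|}{n}
\sqrt{\frac{G_t\ln L_t+\ln(N/\delta)}{2n}},\qquad
\Jcal_2=\one\{N\ge2\}\sqrt{\frac{2N\ln2+2\ln(1/\delta)}{n}}.
\]
\end{restatable}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The proof looks only at the errors in the output frequencies,
\[
\Delta_z=\Pr(q(h)=z)-\frac1n\sum_{i=1}^n\one\{q(h_i)=z\},\qquad z\in\Zcal.
\]
They determine every generalization gap, since for any $g:\Zcal\to\RR$,
\begin{equation}\label{eq:linear}
\EE_h[g(q(h))]-\frac1n\sum_{i=1}^n g(q(h_i))=\sum_{z\in\Zcal}g(z)\Delta_z .
\end{equation}
For $N\ge2$ we study the product $W=\prod_{z\in\Zcal}\cosh(\lambda\Delta_z)$.
Each factor is at least one, so a bound on $W$ bounds the product of any $N$
factors, and hence the sum of any $N$ of the $|\Delta_z|$. On the other hand,
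expanding $W$ gives an \emph{average} of exponentials of centered sample means.
Its expectation therefore has a bound that does not involve the number of
codewords. The term $\Jcal_1$ is never used, and we get the following stronger
statement.

\begin{corollary}\label{cor:free}
Fix $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every
$g:\Zcal\to\RR$ that is nonzero on at most $N$ codewords satisfies
\[
\Big|\EE_h[g(q(h))]-\frac1n\sum_{i=1}^n g(q(h_i))\Big|
\le\max_{z\in\Zcal}|g(z)|\,\sqrt{\frac{2N\ln2+2\ln(1/\delta)}{n}}.
\]
\end{corollary}
\begin{proof}
See the end of Appendix~\ref{app:proof}.
\end{proof}

Corollary~\ref{cor:free} affects how Theorem~\ref{thm:main} should be read.
Taking $g=\phi_k^S$, the gap in the theorem is $O(\alpha\sqrt{N/n})$ at fixed
confidence, however large $G_t$ and $L_t$ are. A smaller $\Jcal_1$ is therefore
not, by itself, evidence that tighter bottlenecks generalize better. Capacity
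does matter for the unrestricted loss $\phi$. For example, if $q(h)$ is uniform
on $M$ codewords and $\phi$ is the indicator of those absent from the sample,
then the gap of $\phi$ is at least $1-n/M$.

\section{Related Work}

\paragraph{Generalization with discrete bottlenecks.}
Theorem~\ref{thm:main} is due to \citet{liu2022}, and theirs is the only earlier
argument for it that we know. A version of their paper appeared at AAAI 2023;
our comparisons refer to the arXiv text. For $N=1$ we keep the argument of
\citet{liu2021}, in the one-sided form used by \citet{liu2022}. Our
simplification concerns the adaptive case $N\ge2$. \citet{kawaguchi2022} improve
a different bound of \citet{liu2021}, replacing the number of codewords by the
number observed in the sample, up to a logarithmic factor.

\paragraph{Estimating discrete distributions.}
The BHC inequality \citep[Proposition~A.6.6]{vdv1996} says that, on an alphabet
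of $K$ symbols, $\sum_z|\Delta_z|\le\sqrt{(2K\ln2+2\ln(1/\delta))/n}$ with
probability at least $1-\delta$. Its usual proof is a union bound over $2^K$
sign patterns. Applied to $\Zcal$, it would give $|\Zcal|$ where we need $N$. We
average over the sign patterns instead, which gives the BHC bound with $K=N$ for
all $N$-element subsets of a larger alphabet simultaneously. Bounds free of the
alphabet size are well known in $\ell_2$ \citep{waggoner2015} and in
$\ell_\infty$ \citep{kontorovich2025,cohen2026}, where the basic argument
combines an estimate of the mean with McDiarmid's inequality. In particular, for
$N=1$ Corollary~\ref{cor:free} is classical up to constants.

\paragraph{Averaging exponential moments.}
Averaging an exponential moment over a fixed distribution of test functions, and
then applying Markov's inequality, is an established idea. It underlies the
method of mixtures \citep{robbins1970} and PAC-Bayesian bounds
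\citep{mcallester1999}, and \citet{catoni2017} use it for dimension-free mean
estimation. Our contribution is to observe that uniformly random signs on the
codewords yield Theorem~\ref{thm:main} for $N\ge2$ with its exact constants.

\section{Conclusion}

The DVQ bound for $N\ge2$ rests on two facts: the quantized examples are
independent and identically distributed, and each set $S_k$ has at most $N$
elements. Using these facts directly removes the conditional analysis of the
individual bottlenecks, and the capacity term goes with it. As in the original
setting, the downstream function may depend on the sample, while the codebooks
and the selection rule may not.

\appendix

\section{Theoretical Analysis}

\subsection{Hoeffding's lemma}

The following standard estimate is due to \citet{hoeffding1963}. We include its
textbook proof.

\begin{lemma}\label{lem:hoeffding}
For every fixed $g:\Zcal\to[a,b]$ and $\lambda\in\RR$,
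\[
\EE\exp\Big(\lambda\sum_{z\in\Zcal}g(z)\Delta_z\Big)
\le\exp\Big(\frac{\lambda^2(b-a)^2}{8n}\Big).
\]
\end{lemma}
\begin{proof}
Let $X=\EE_h[g(q(h))]-g(q(h_1))$ and $\psi(s)=\ln\EE e^{sX}$. Then
$\psi(0)=\psi'(0)=0$, and $\psi''(s)$ is the variance of $X$ under the law
reweighted by $e^{sX-\psi(s)}$. As $X$ lies in an interval of length $b-a$, this
variance is at most $(b-a)^2/4$. Hence $\psi(s)\le s^2(b-a)^2/8$. By
\eqref{eq:linear}, $\sum_z g(z)\Delta_z$ is the mean of $n$ independent copies
of $X$, so the left-hand side equals $\exp(n\psi(\lambda/n))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\mainthm*

\begin{proof}
Assume $\delta<1$, since otherwise there is nothing to prove. By
\eqref{eq:linear},
\begin{equation}\label{eq:gap}
\EE_h[\phi^S_k(q(h))]-\frac1n\sum_{i=1}^n\phi^S_k(q(h_i))
=\sum_{z\in S_k}\phi(z)\Delta_z ,
\end{equation}
where $|S_k|\le N$ and $0\le\phi(z)\le\alpha$ for $z\in S_k$.

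\medskip\noindent\emph{Case $N=1$.}
Here $\Jcal_1$ is deterministic. Lemma~\ref{lem:hoeffding} for the indicator of
$z$, with $\lambda=4n\Jcal_1$, and Markov's inequality give
$\Pr(\Delta_z>\Jcal_1)\le e^{-2n\Jcal_1^2}=\delta/L_1^{G_1}$. Since
$|\Zcal|\le L_1^{G_1}$, with probability at least $1-\delta$ all $\Delta_z$ are
at most $\Jcal_1$. Then \eqref{eq:gap} is at most $\alpha\Jcal_1$ for all $\phi$
and $k$.

\medskip\noindent\emph{Case $N\ge2$.}
Put $\lambda=n\Jcal_2$, so that
$e^{\lambda^2/(2n)}=e^{\lambda\Jcal_2/2}=2^N/\delta$, and let
\[
W=\prod_{z\in\Zcal}\cosh(\lambda\Delta_z)
=\frac1{2^{|\Zcal|}}\sum_{\sigma:\Zcal\to\{-1,1\}}
\exp\Big(\lambda\sum_{z\in\Zcal}\sigma(z)\Delta_z\Big).
\]
Lemma~\ref{lem:hoeffding}, applied to each $\sigma$, gives
$\EE W\le2^N/\delta$. By Markov's inequality, $W\le2^N/\delta^2$ with
probability at least $1-\delta$. On this event, since $e^{|x|}\le2\cosh x$ and
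$\cosh x\ge1$, every $A\subseteq\Zcal$ with $|A|\le N$ satisfies
\begin{equation}\label{eq:key}
\exp\Big(\lambda\sum_{z\in A}|\Delta_z|\Big)
\le\prod_{z\in A}2\cosh(\lambda\Delta_z)
\le2^NW\le\Big(\frac{2^N}{\delta}\Big)^2=e^{\lambda\Jcal_2}.
\end{equation}
Thus $\sum_{z\in A}|\Delta_z|\le\Jcal_2$. Taking $A=S_k$ shows that
\eqref{eq:gap} is at most $\alpha\Jcal_2\le\alpha(\Jcal_1+\Jcal_2)$ for all
$\phi$ and $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The derivation of \eqref{eq:key} is valid for every $N\ge1$ once the factor
$\one\{N\ge2\}$ is dropped from $\Jcal_2$. Take $A=\{z:g(z)\ne0\}$ and use
\eqref{eq:linear}.
\end{proof}

\subsection{Comparison with the previous proof}\label{app:original}

This subsection is not used above. It shows why the conditional step of the
original proof cannot be kept as written. That step asserts that, with
probability at least $1-\delta$, for all $t$ and $k\in[L_t^{G_t}]$,
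\begin{equation}\label{eq:conditional}
\EE_h[\phi^S_k(q_t(h))\mid\hat t(h)=t]
-\frac1{|I_t|}\sum_{i\in I_t}\phi^S_k(q_t(h_i))
\le\alpha\sqrt{\frac{G_t\ln L_t+\ln(N/\delta)}{2n}}.
\end{equation}
The average has only $|I_t|$ terms, so Hoeffding's inequality gives $|I_t|$ in
the denominator on the right, rather than $n$.

As written, \eqref{eq:conditional} can fail. Take $m=1$, $N=2$, $G_t=1$,
$L_t=2$ and $\Hcal=\{\pm1,\pm2\}$, with codebooks $(1,2)$ and $(-1,-2)$. Let
$\hat t(h)=1$ exactly when $h>0$. Give each of the points $1$ and $2$
probability $1/(2n)$, and give the rest to $-1$. With probability
$\frac12(1-1/n)^{n-1}\ge1/(2e)>0.1$, exactly one example is positive and it
equals $2$. On this event, for $\phi\equiv1$ and $t=k=1$, the left side of
\eqref{eq:conditional} is $1/2$. For $\delta=0.1$ and $n\ge8$, the right side is
$\sqrt{\ln(40)/(2n)}<1/2$.

The last step of the original proof also intersects two events, each with
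failure probability up to $\delta$, which by itself gives confidence
$1-2\delta$. Appendix~\ref{app:proof} uses neither step, and shows that the
theorem is nevertheless true as \citet{liu2022} stated it.

\end{document}
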